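# CONSTRAINT CURVATURE AND THE WORST-CASE PRIMAL CONVERGENCE RATE OF SEQUENTIAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the data of a nonlinear program have Lipschitz second derivatives, and that the solution has a unique Lagrange multiplier, satisfying the second-order sufficient condition. Then sequential quadratic programming (SQP) with exact Hessians converges locally Q-quadratically in the primal-dual space, and its primal errors $e_k$ are known to decrease Q-superlinearly. We ask how fast this superlinear convergence has to be. For problems with one equality constraint, we show that the gradient and the Hessian of the constraint at the solution determine which of the four bounds $O(e_k^2)$, $o(e_k^2\log(1/e_k))$, $e_k^{2-o(1)}$, $o(e_k)$ is guaranteed for $e_{k+1}$. None of the last three can be improved, for any gradient and Hessian of the corresponding type. The logarithmic loss occurs already for a convex quadratic function on a circle, and on a paraboloid or a hyperboloid a suitable objective gives primal Q-order one. For several constraints we give sufficient conditions for a quadratic rate, for a quadratic rate up to a power of the logarithm, and for worst-case order one. Finally, we exhibit a polynomial problem on which primal convergence fails to be Q-quadratic from almost every starting point near the solution, and has Q-order one from a residual set of such points.

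**Key words.** sequential quadratic programming, Newton methods, primal convergence, Q-order of convergence, constraint curvature

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

This paper is concerned with the optimization problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^{2,1}$ (that is, have Lipschitz second derivatives) near a stationary point $\bar x$. Let
$$L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle,$$
and let $(\bar\lambda,\bar\mu)$ be a Lagrange multiplier associated with $\bar x$. Put $A=\{i\mid g_i(\bar x)=0\}$ and $A_+=\{i\mid\bar\mu_i>0\}$. The critical cone is
$$
C=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0,\ g'_{A\setminus A_+}(\bar x)\xi\le0\},
$$
and the second-order sufficient condition (SOSC) requires that $\langle\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda,\bar\mu)\xi,\xi\rangle>0$ for all $\xi\in C\setminus\{0\}$.

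We study sequences which, with $\Delta x^k=x^{k+1}-x^k$, satisfy

$$
\begin{gathered}
\frac{\partial L}{\partial x}(x^k,\lambda^{k+1},\mu^{k+1})+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k,\mu^k)\Delta x^k+\omega^k=0,\\
h(x^k)+h'(x^k)\Delta x^k=0,\qquad \min\{\mu^{k+1},-g(x^k)-g'(x^k)\Delta x^k\}=0.
\end{gathered}\tag{1.2}
$$

For $\omega^k=0$ this is the basic sequential quadratic programming (SQP) method, and all our lower bounds refer to this case. Our upper bounds allow $\omega^k=O(\|\Delta x^k\|^2)$. They therefore also cover linearly constrained Lagrangian (LCL) methods with a fixed penalty parameter; see the expression for the perturbation in [5, section 4.2]. The primal and the primal-dual errors are
$$
e_k=\|x^k-\bar x\|,\qquad z_k=e_k+\|(\lambda^k-\bar\lambda,\mu^k-\bar\mu)\|.
$$

If the multiplier is unique and SOSC holds, SQP converges locally with $z_{k+1}=O(z_k^2)$ [2]. This makes the primal convergence R-quadratic, but it does not compare $e_{k+1}$ with $e_k$. The estimate $e_{k+1}=o(e_k)$ is classical when the gradients of the active constraints are linearly independent; see [1], [3, Theorem 15.7]. Fernández, Izmailov, and Solodov [5] proved it, for SQP and LCL methods, under no more than the assumptions of the primal-dual theory, and Sarabi [8] extended their analysis to composite problems.

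Primal Q-quadratic convergence is known for modified methods. One can replace the multiplier of the subproblem by a suitable function of the primal iterate, such as the least-squares estimate [9], [3, Chapter 14]. Wu, Wang, and Hu [10] obtain this rate for stabilized SQP with a multiplier correction. The negative results known to us also concern modified methods. One-step primal superlinear convergence can fail when only the reduced Hessian is accurate [4, 11], and it can fail for stabilized SQP [10], which answers a question in [5].

We ask what the primal rate of the *unmodified* method is. To our knowledge, it has not been determined where between $o(e_k)$ and $O(e_k^2)$ the worst case lies, or which features of the problem decide this.

For one equality constraint, the deciding data are $a=h'(\bar x)\neq0$ and $Q=h''(\bar x)$. Let $T=a^\perp$. We say that the pair $(a,Q)$ is of *type I* if $T\subset\ker Q$, and we divide all other pairs into types II–IV as in the table below. Its last column holds for convergent sequences under SOSC (Theorem 3.1).

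| Type | Condition | Model surface | Bound on $e_{k+1}$ |
|---|---|---|---|
| I | $T\subset\ker Q$ | hyperplane | $O(e_k^2)$ |
| II | $Q$ definite | sphere | $o(e_k^2\log(1/e_k))$ |
| III | $Q$ semidefinite, $\{0\}\ne\ker Q\subset T$ | cylinder | $e_k^{2-o(1)}$ |
| IV | $Q$ indefinite, or $\ker Q\not\subset T$ | hyperboloid, paraboloid | $o(e_k)$ |

For every pair of type II, III, or IV, the quantity hidden in the symbol $o$ can tend to zero arbitrarily slowly along a subsequence (Theorem 4.1). In particular, the superlinear rate in [5] admits no quantitative improvement in terms of $e_k$, even for one regular quadratic constraint. For type II a fixed quadratic objective suffices. For types III and IV we construct $C^{2,1}$ objectives that depend on the prescribed rate.

For several constraints we obtain sufficient conditions rather than a classification (Theorems 2.2 and 4.4). Theorem 5.1 then shows that the loss of the quadratic rate requires neither limited smoothness nor special starting points.

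All the lower bounds use a two-step pattern: one step makes the primal error much smaller than the dual error, and the next one passes the dual error back to the primal variables. For stabilized SQP, the second half of this pattern appears in [5, Example 4.1], and the whole pattern is made to recur in [10]. There the transfer is caused by the stabilization term, and the constraint in [10] is linear. Here it is caused by the curvature of the constraints, which also limits how unequal the two errors can become.

We close this section with some conventions. A *modulus* is a continuous nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(t)\to0$ as $t\to0$. The *primal Q-order* is the supremum of all $p$ such that $e_{k+1}=O(e_k^p)$. The Euclidean projector onto a closed convex set $S$ is $\pi_S$. The symbol $\asymp$ means that each side is bounded by a constant multiple of the other.

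## 2. General estimates of the primal error

The upper bounds are proved under the following assumption.

**(A)** *The multiplier $(\bar\lambda,\bar\mu)$ is unique and satisfies SOSC. The sequence $\{(x^k,\lambda^k,\mu^k)\}$ converges to $(\bar x,\bar\lambda,\bar\mu)$ and satisfies (1.2) with $\omega^k=O(\|\Delta x^k\|^2)$, and $x^k\ne\bar x$ for all $k$.*

The last requirement is harmless. The first estimate of Lemma 2.1 does not use it, and shows that the method terminates if $x^k=\bar x$ for some large $k$.

We need two known error bounds. If the multiplier is unique and SOSC holds, then near $(\bar x,\bar\lambda,\bar\mu)$

$$
\|(x-\bar x,\lambda-\bar\lambda,\mu-\bar\mu)\|=O\Big(\Big\|\frac{\partial L}{\partial x}(x,\lambda,\mu)\Big\|+\|h(x)\|+\|\min\{\mu,-g(x)\}\|\Big) \tag{2.1}
$$

by [7, Lemma 2] and [6, Theorem 2], and

$$
\|x-\bar x\|=O\Big(\Big\|\pi_C\Big(\frac{\partial L}{\partial x}(x,\lambda,\mu)\Big)\Big\|+\|h(x)\|+\|\min\{\mu,-g(x)\}\|\Big) \tag{2.2}
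$$

by [5, Theorem 2.3]. The next lemma is implicit in the usual convergence proofs. It reduces our question to the growth of the ratio $t_k=z_k/e_k\ge 1$.

**LEMMA 2.1.** *Under (A), there is $c_0>0$ such that, for large $k$,*

$$
z_{k+1}=O(e_kz_k),\qquad e_{k+1}=O(t_ke_k^2),\qquad e_k\le z_k\le\exp(-c_02^k). \tag{2.3}
$$

*Proof.* By (1.2) and Taylor's formula,

$$
\begin{aligned}
\frac{\partial L}{\partial x}(x^{k+1},\lambda^{k+1},\mu^{k+1})={}&(h'(x^{k+1})-h'(x^k))^{\mathrm T}(\lambda^{k+1}-\lambda^k)\\
&+(g'(x^{k+1})-g'(x^k))^{\mathrm T}(\mu^{k+1}-\mu^k)+O(\|\Delta x^k\|^2),
\end{aligned}\tag{2.4}
$$

$$
\|h(x^{k+1})\|+\|\min\{\mu^{k+1},-g(x^{k+1})\}\|=O(\|\Delta x^k\|^2). \tag{2.5}
$$

Hence (2.1) gives
$$z_{k+1}=O((e_k+e_{k+1})(z_k+z_{k+1}))=O(e_kz_k)+o(z_{k+1}).$$
This proves the first estimate, which implies the second. The third follows from $z_{k+1}=O(z_k^2)$ and $z_k\to0$. $\square$

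The primal rate is good in two opposite situations: when the constraints have no curvature in critical directions, and when they have curvature in every direction.

**THEOREM 2.2.** *Let (A) hold.*

(a) *If $h_i''(\bar x)\xi=0$ for all $i$ and $g_i''(\bar x)\xi=0$ for all $i\in A$, whenever $\xi\in C$, then $e_{k+1}=O(e_k^2)$.*

(b) *If no $\xi\in\mathbf R^n\setminus\{0\}$ satisfies both $h''(\bar x)[\xi,\xi]=0$ and $g_{A_+}''(\bar x)[\xi,\xi]=0$, then $e_{k+1}=O(e_k^2\log^\kappa(1/e_k))$ for some $\kappa\ge0$.*

*Proof.* (a) For large $k$ we have $\mu_i^k=0$ for $i\notin A$, and $\Delta x^k=O(e_k)$. Up to $O(e_k^2)$, the right-hand side of (2.4) is thus a linear combination of the vectors $h_i''(\bar x)\Delta x^k$, $i=1,\dots,l$, and $g_i''(\bar x)\Delta x^k$, $i\in A$. By symmetry of the Hessians this combination is orthogonal to $C$, so its projection onto $C$ is zero. Since $\pi_C$ is nonexpansive, the assertion follows from (2.2) and (2.5).

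(b) Let $\Phi=(h,g_{A_+})$. For large $k$ we have $\mu^{k+1}_{A_+}>0$, and hence $\Phi(x^k)+\Phi'(x^k)\Delta x^k=0$. Therefore
$$
\Phi'(x^k)(x^{k+1}-\bar x)=\tfrac12\Phi''(\bar x)[x^k-\bar x,x^k-\bar x]+O(e_k^3).
$$
The hypothesis yields $e_k^2=O(e_{k+1})$, and then $t_{k+1}=O(t_k)$ by (2.3). Thus $t_k=O(2^{\kappa k})$ for some $\kappa\ge 0$, and the last two estimates in (2.3) complete the proof. $\square$

Part (b) applies, for example, to any problem in a matrix variable $X$ whose constraints include $X^{\mathrm T}X=I$.

## 3. Primal rates for problems with one constraint

In this section $l=1$ and $m=0$. Uniqueness of the multiplier means that $a\ne0$, and $C=T$.

**THEOREM 3.1.** *Let $l=1$, $m=0$, and let (A) hold. Then, according to the type of $(a,Q)$,*

(I) $e_{k+1}=O(e_k^2)$;

(II) $e_{k+1}=o(e_k^2\log(1/e_k))$;

(III) $e_{k+1}\le e_k^{2-\varepsilon_k}$ *for large $k$, with some $\varepsilon_k\to0$;*

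(IV) $e_{k+1}=o(e_k)$.

*Proof.* Assertion (I) is a case of Theorem 2.2(a). Assertion (IV) is known [5] and also follows from (2.3).

For the other two, assume that $\bar x=0$, and put $d_k=\lambda^k-\bar\lambda$ and $H=\frac{\partial^2L}{\partial x^2}(0,\bar\lambda)$. The left-hand side of (2.4) equals $Hx^{k+1}+d_{k+1}a+O(z_{k+1}^2)$, and $z_{k+1}=O(e_k)$. So (2.4) and the linearized constraint give

$$
(H+d_kQ)x^{k+1}+d_{k+1}a=d_kQx^k+O(e_k^2), \tag{3.1}
$$

$$
\langle a+Qx^k,x^{k+1}\rangle=\tfrac12\langle Qx^k,x^k\rangle+O(e_k^3). \tag{3.2}
$$

For types II and III we have $\ker Q\subset a^\perp$, so that $a=Q\nu$ for some $\nu$. Multiplying $h$ by a nonzero constant only rescales the multipliers. We may therefore assume that $Q$ is positive semidefinite and $\langle a,\nu\rangle=\langle Q\nu,\nu\rangle=1$. Let $s_k=\langle Qx^k,x^k\rangle^{1/2}$. By the Cauchy–Schwarz inequality for $Q$, we have $|\langle a,x^k\rangle|\le s_k$, and (3.2) implies

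$$
(1+s_k)s_{k+1}\ge\tfrac12s_k^2-O(e_k^3). \tag{3.3}
$$

*Type II.* Here $s_k\asymp e_k$. By (3.3), the ratio $\gamma_k=s_{k+1}/s_k^2$ satisfies $\gamma_k\ge\frac12-O(e_k)$. If $\gamma_k<1$ for all large $k$, the rate is quadratic and there is nothing to prove. Suppose that $\gamma_k\ge1$ infinitely often.

The inner product of (3.1) with $\nu$ gives $d_{k+1}=d_k\langle a,x^k\rangle+O(e_{k+1}+e_k^2)$. Since $e_k^2=O(s_{k+1})$, it follows that
$$|d_{k+1}|\le|d_k|s_k+O(s_{k+1}).$$
For $\tau_k=2^{-k}|d_k|/s_k$ this reads

$$
\tau_{k+1}\le\frac{\tau_k}{2\gamma_k}+O(2^{-k}). \tag{3.4}
$$

In particular, $\tau_{k+1}\le(1+O(e_k))\tau_k+O(2^{-k})$. As $\sum e_k<\infty$, the nonnegative sequence $\{\tau_k\}$ has a finite limit. Applying (3.4) along the indices with $\gamma_k\ge1$, we see that the limit is zero. Hence $t_k=o(2^k)$, and (II) follows from (2.3).

*Type III.* Write $x^{k+1}=y+\zeta$ with $y\in\operatorname{im}Q$ and $\zeta\in\ker Q\subset T$. Then $\|y\|=O(s_{k+1})$. The inner product of (3.1) with $\zeta$ gives $\langle H(y+\zeta),\zeta\rangle=O(e_k^2\|\zeta\|)$, so $\|\zeta\|=O(\|y\|+e_k^2)$ by SOSC. Thus, for some $M>0$,

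$$
e_{k+1}\le M(s_{k+1}+e_k^2). \tag{3.5}
$$

The ratios $\theta_k=s_k/e_k$ are bounded above. By (3.3) and (3.5), there are $M'>0$ and $b\in(0,1)$ such that, for large $k$,

$$
\theta_k^2\ge M'e_k\quad\Longrightarrow\quad s_{k+1}\ge\frac{s_k^2}8\quad\text{and}\quad \theta_{k+1}\ge\frac{\theta_k^2}{M(\theta_k^2+8)}\ge b\theta_k^2. \tag{3.6}
$$

We may again suppose that the rate is not quadratic. Then there are arbitrarily large $j$ with $e_j\ge2Me_{j-1}^2$, and for these $j$ (3.5) gives $\theta_j\ge1/(2M)$. Let $\eta=\min\{b/(2M),1/2\}$. We claim that for every sufficiently large such $j$,

$$
b\theta_k\ge\eta^{2^{k-j}}\quad\text{for all }k\ge j. \tag{3.7}
$$

This holds for $k=j$. If it holds for some $k\ge j$, and $j$ is large enough (independently of $k$), then
$$
\theta_k^2\ge\exp\big(-2^{k+1-j}\log(1/\eta)\big)\ge\exp(-c_02^{k-1})\ge M'e_k .
$$
So (3.6) applies and yields $b\theta_{k+1}\ge(b\theta_k)^2$, which proves (3.7).

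Since $j$ can be taken arbitrarily large, (3.7) shows that $\log(1/\theta_k)=o(2^k)$. The argument also shows that (3.6) applies for all large $k$. Hence $\theta_k^2e_k^2=O(e_{k+1})$, and by (2.3), $t_{k+1}=O(t_k/\theta_k^2)$. Taking logarithms and summing, we obtain $\log t_k=o(2^k)=o(\log(1/e_k))$. Now (III) follows from (2.3). $\square$

## 4. Sharpness of the estimates

Throughout this section the constraints are quadratic, $\bar x=0$, and $h'(0)$ has full row rank. The objectives satisfy $f'(0)=0$, with $f''(0)$ positive definite. Thus $\bar\lambda=0$ is the unique multiplier, SOSC holds, and SQP subproblems near the solution are strictly convex.

**THEOREM 4.1.** *Let $(a,Q)$ be a pair of type II, III, or IV, let $h(x)=\langle a,x\rangle+\frac12\langle Qx,x\rangle$, and let $\psi$ be a modulus. Then there exist a $C^{2,1}$ objective $f$, with $f'(0)=0$ and $f''(0)$ positive definite, and an SQP sequence satisfying (A) such that, for infinitely many $k$,*

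$$
e_{k+1}\ge\begin{cases}\psi(e_k)\,e_k^2\log(1/e_k)&\text{for type II},\\ e_k^{2-\psi(e_k)}&\text{for type III},\\ \psi(e_k)\,e_k&\text{for type IV}.\end{cases}
$$

*For type II, the objective can be chosen quadratic and independent of $\psi$.*

Tails of these sequences start arbitrarily close to the solution. For type IV, a modulus equal to $1/\log(1/t)$ near zero gives primal Q-order one. As for type I, with this $h$ and $n\ge2$ the SQP method started in $T$ is Newton's method for minimizing $f$ over $T$, so the quadratic bound cannot be improved either.

### 4.1. Proof for type II

SQP is invariant under scaling of $h$ and under linear changes of variables. These alter $e_k$ by bounded factors, which can be absorbed in the arbitrary modulus. We may thus assume that $h(x)=x_1+\frac12\|x\|^2$, where $n\ge2$ because the pair is not of type I. Take
$$
f(x)=5x_1^2+2x_1x_2+\tfrac12(x_2^2+\dots+x_n^2).
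$$
If $x_3,\dots,x_n$ vanish at the starting point, they vanish at all iterates. So let $n=2$ and $x^k=(u_k,v_k)$. With $H=f''(0)$ and $a=(1,0)$, the iteration is

$$
(H+\lambda^kI)x^{k+1}+\lambda^{k+1}(a+x^k)=\lambda^kx^k,\qquad\langle a+x^k,x^{k+1}\rangle=\tfrac12e_k^2. \tag{4.1}
$$

The matrix of this system is nonsingular at the solution. Near the solution, the new iterate is therefore a continuous function of the old one, and $z_{k+1}=O(e_kz_k)$ uniformly.

Fix a small $\rho>0$, and consider the starting points
$$
x^0=(\rho,\rho\sigma),\qquad\lambda^0=-7\rho,\qquad\sigma\in[-1,1].
$$
The estimates below are uniform in $k$ and $\sigma$. The second equation in (4.1) gives

$$
u_{k+1}=(\tfrac12+O(z_k))e_k^2\ge\tfrac14e_k^2. \tag{4.2}
$$

Hence $u_k>0$ for all $k$, and $z_{k+1}^2/e_{k+1}=O(z_k^2)$. As $z_0^2/e_0=O(\rho)$, we have $z_k^2/e_k=O(\rho)$ for all $k$. The first equation in (4.1) gives
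$$
2u_{k+1}+v_{k+1}=\lambda^kv_k+O(e_kz_k^2),\qquad10u_{k+1}+2v_{k+1}+\lambda^{k+1}=\lambda^ku_k+O(e_kz_k^2).
$$
Define the following continuous functions of $\sigma$:
$$w_k=v_k/u_k,\qquad \tau_k=-\lambda^k/u_k,\qquad p_k=2\tau_k/(1+w_k^2).$$
Dividing the two relations by $u_{k+1}$ and using (4.2), we obtain

$$
w_{k+1}=-p_kw_k-2+\varepsilon_k,\qquad\tau_{k+1}=p_k+10+2w_{k+1}+\varepsilon_k', \tag{4.3}
$$

where $\varepsilon_k$ and $\varepsilon_k'$ are $O(z_k^2/e_k)$. We take $\rho$ so small that $|\varepsilon_k|,|\varepsilon_k'|\le\frac12$.

Call a compact interval $J\subset[-1,1]$ a *$(k,R)$-interval* if $w_k(J)=[-1,1]$ and $\tau_k\ge R$ on $J$. For $R>0$ we have $p_k\ge\tau_k\ge R$ on such an interval. The whole of $[-1,1]$ is a $(0,7)$-interval. We use the standard fact that if the image of a compact interval under a continuous function contains a compact interval $J'$, then some compact subinterval has image exactly $J'$.

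*Doubling: if $R\ge7$, every $(k,R)$-interval contains a $(k+1,2R)$-interval.* By (4.3), $w_{k+1}>1$ where $w_k=-1$, and $w_{k+1}<-1$ where $w_k=1$. Pass to a subinterval that $w_{k+1}$ maps onto $[-1,1]$. On it, $p_k|w_k|\le\frac72$, so that $p_k=2\tau_k-p_kw_k^2\ge2\tau_k-\frac72$. Then (4.3) gives $\tau_{k+1}\ge2\tau_k+4$.

*Return: if $R$ is large enough, every $(k,R)$-interval contains a $(k+2,7)$-interval on which $e_{k+1}\ge Re_k^2/16$.* Pass to a subinterval that $w_k$ maps onto $[\frac14,\frac12]$. On it, $|w_{k+1}|\ge p_kw_k\ge R/4$, and by (4.2),
$$e_{k+1}\ge|w_{k+1}|u_{k+1}\ge Re_k^2/16.$$
Moreover, $w_{k+1}=-p_kw_k+O(1)$ and $\tau_{k+1}=p_k(1-2w_k)+O(1)$. It follows that
$$
p_{k+1}=O(1/R),\qquad-p_{k+1}w_{k+1}=\frac{2(1-2w_k)}{w_k}+O(1/R),
$$
and hence
$$
w_{k+2}=\frac2{w_k}-6+\varepsilon_{k+1}+O(1/R).
$$
For large $R$, this exceeds $1$ where $w_k=\frac14$ and is less than $-1$ where $w_k=\frac12$. On a subinterval that $w_{k+2}$ maps onto $[-1,1]$, (4.3) gives $\tau_{k+2}\ge\frac{15}2-O(1/R)\ge7$, as claimed.

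Now take a $(j,7)$-interval and a large $k>j$. Apply doubling $k-j$ times and then the return step with $R=7\cdot2^{k-j}$. By (4.2), $e_k\ge(\rho/4)^{2^k}$. So on the resulting $(k+2,7)$-interval
$$
e_{k+1}\ge\frac{7\cdot2^{-j}}{16\log(4/\rho)}\,e_k^2\log(1/e_k).
$$
Since $e_k\to0$ uniformly in $\sigma$, we can choose $k$ so that the fraction exceeds $\psi(e_k)$. Repeating this construction produces nested compact intervals, and any common point of them gives the required sequence. $\square$

*Remark 4.1.* The function $f-\frac12h$ is still strongly convex. SQP applied to minimizing it subject to $h(x)\le0$ generates the same primal iterates, with multipliers $\lambda^k+\frac12>0$. So the logarithmic loss occurs when a strongly convex quadratic is minimized over a disc. Also, since $f$ and $h$ are quadratic, (4.1) is the LCL iteration with zero penalty parameter.

### 4.2. Prescribing an SQP trajectory

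Let $h(x)=Bx+q(x)$, where $B$ is an $l\times n$ matrix of rank $l$ and $q:\mathbf R^n\to\mathbf R^l$ is a homogeneous quadratic mapping. Put $T=\ker B$. The feasible set of the SQP subproblem at $x$ is
$$
P(x)=\{y\mid(B+q'(x))y=q(x)\}.
$$
Call a step $(x,\lambda)\to(x^+,\lambda^+)$ *$M$-admissible* if $x\ne0$, $x^+\in P(x)\setminus\{0\}$, and the vector

$$
r=x^++(q'(x^+-x))^{\mathrm T}\lambda+(B+q'(x))^{\mathrm T}\lambda^+ \tag{4.4}
$$

satisfies $\|r\|\le M\|x\|^2$. The step with $r=0$ is the SQP step for the objective $\frac12\|x\|^2$.

**LEMMA 4.2.** *For every $M>0$ there is $\delta>0$ with the following properties. An $M$-admissible step from a point with $\|x\|+\|\lambda\|\le\delta$ satisfies $\|x^+\|+\|\lambda^+\|\le\|x\|/4$. Every infinite chain of $M$-admissible steps starting at such a point is an SQP sequence for some $C^{2,1}$ objective with $f'(0)=0$ and $f''(0)=I$.*

*Proof.* The pair $(x^+,\lambda^+)$ solves a linear system with right-hand side $((q'(x))^{\mathrm T}\lambda+r,\ q(x))$. As $(x,\lambda)\to0$, the matrix of this system tends to the nonsingular matrix $\begin{pmatrix}I&B^{\mathrm T}\\B&0\end{pmatrix}$. Thus $\|x^+\|+\|\lambda^+\|=O(\|x\|(\|x\|+\|\lambda\|))$, which gives the first assertion.

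For the second, let $r^k$ be the vector (4.4) of the $k$th step. Take a $C^\infty$ function $\chi$ that equals $1$ near the origin and vanishes outside the ball of radius $\frac12$, and set
$$
f(x)=\tfrac12\|x\|^2-\sum_{k\ge0}\chi\Big(\frac{x-x^k}{\|x^k\|}\Big)\langle r^k,x-x^k\rangle.
$$
The terms have disjoint supports, because $\|x^{k+1}\|\le\|x^k\|/4$. For $j\le3$, the $j$th derivative of the $k$th term is $O(\|x^k\|^{3-j})$. Hence $f\in C^{2,1}$, $f'(0)=0$, and $f''(0)=I$. Finally, $f'(x^k)=x^k-r^k$ and $f''(x^k)=I$, so (4.4) is the first equation of (1.2) with $\omega^k=0$. $\square$

We shall use two kinds of steps. Given $K>0$, a step from a point with $0<\|x\|\le1$ is called *free* if
$$
\|\lambda\|\le K\|x\|,\qquad x^+\in P(x)\setminus\{0\},\qquad\|x^+\|+\|\lambda^+\|\le K\|x\|^2.
$$
By (4.4), free steps are $M$-admissible with $M$ depending only on $K$ and $h$. Steps of the second kind pass the dual error to the primal variables.

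**LEMMA 4.3.** *Let $\xi\in\mathbf R^n$ and $\eta\in\mathbf R^l$ satisfy $\pi_T((q'(\xi))^{\mathrm T}\eta)\ne0$. Then the following holds for every sufficiently small $c>0$. If $x=s\xi'$ and $\lambda=\sigma\eta$, where $\|\xi'-\xi\|\le c$, $0<\sigma\le c$, and $0<|s|\le c\sigma$, then the step with $r=0$ satisfies*

$$
\|x^+\|>c\sigma\|x\|,\qquad\|x^+\|>c\|\lambda^+\|. \tag{4.5}
$$

*Proof.* Divide the linear system for $(x^+,\lambda^+)$ by $s\sigma$. As $\xi'\to\xi$, $\sigma\to0$, and $s/\sigma\to0$, the pair $(x^+,\lambda^+)/(s\sigma)$ tends to the solution $(y,\zeta)$ of
$$y+B^{\mathrm T}\zeta=(q'(\xi))^{\mathrm T}\eta,\qquad By=0.$$
Here $y=\pi_T((q'(\xi))^{\mathrm T}\eta)\ne0$, and (4.5) follows. $\square$

In the constructions below, $c$, $K$, and $M$ depend only on $h$. The starting point is chosen after these constants, so close to zero that, by Lemma 4.2, all smallness requirements hold along the whole chain.

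### 4.3. Proof for types III and IV

Here $B=a^{\mathrm T}$ and $q(x)=\frac12\langle Qx,x\rangle$. Since the pair is not of type I, we have $\pi_TQ=(Q\pi_T)^{\mathrm T}\ne0$. We can therefore fix $\xi_0$ such that
$$
\langle a,\xi_0\rangle=1,\qquad q(\xi_0)\ne0,\qquad\pi_T(Q\xi_0)\ne0.
$$
Let $c$ be given by Lemma 4.3 for $\xi=\xi_0$ and $\eta=1$. For small $x$, and for $\xi$ in a fixed bounded subset of the hyperplane $\langle a,\xi\rangle=1$, define
$$
N_\xi(x)=\frac{q(x)}{\langle a+Qx,\xi\rangle}\,\xi\in P(x).
$$
The denominator lies in $[\frac12,2]$. Note also that, by homogeneity, $q$ cannot vanish identically on a hyperplane that misses the origin. Its zeros are thus nowhere dense in such a hyperplane.

Call $(x,\lambda)$ *balanced* if $q(x)\ne0$ and $c|\lambda|\le\|x\|$. We describe a block of steps leading from a balanced point $(\hat x,\hat\lambda)$ to another one.

1. Make free steps with zero new multipliers, as specified below, to reach a point $(y,0)$ with $0<|q(y)|\le\frac c2\|y\|^2$.
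2. Make the free step to $(x,\lambda)=(N_{\xi_0}(y),\|y\|^2)$. Then $\|x\|\asymp|q(y)|$ and $q(x)\ne0$.
3. Make the step of Lemma 4.3. The hyperplane $P(x)$ misses the origin, so we can move $x^+$ within it, by less than $\|x\|^2$, in such a way that $q(x^+)\ne0$ and (4.5) still holds. The step remains admissible.

The block ends at a balanced point, and its last step satisfies

$$
\|x^+\|>c\|y\|^2\|x\|. \tag{4.6}
$$

It remains to specify the first stage.

*Type IV.* There is $\xi_*$ with $\langle a,\xi_*\rangle=1$ and $q(\xi_*)=0$. This is clear if $\ker Q\not\subset T$. If $Q$ is indefinite, it holds because $q$ takes both signs on the hyperplane $\langle a,\xi\rangle=1$. Make one free step to $y=N_\xi(\hat x)$, where $\xi$ lies in this hyperplane, $\|\xi-\xi_*\|\le1$, and $q(\xi)\ne0$. As $\xi\to\xi_*$, the norm $\|y\|$ has a positive limit, while $q(y)\to0$. So we can choose $\xi$ such that the requirement of the first stage holds and $\psi(\|x\|)\le c\|y\|^2$. Then (4.6) gives $\|x^+\|\ge\psi(\|x\|)\|x\|$.

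*Type III.* Fix a unit vector $\zeta\in\ker Q\subset T$ and a large constant $K_0$. Let
$$
y^0=\hat x,\qquad y^{i+1}=N_{\xi_0}(y^i)+K_0\|y^i\|^2\zeta\in P(y^i).
$$
These are free steps, and $0<|q(y^{i+1})|\le4|q(\xi_0)|\,q(y^i)^2$. Put $\theta_i=|q(y^i)|/(\|Q\|\|y^i\|^2)\le\frac12$. If $K_0$ is large enough, depending only on $Q$ and $\xi_0$, then
$$
\|y^{i+1}\|\ge\tfrac12K_0\|y^i\|^2\ge\|y^i\|^2,\qquad\theta_{i+1}\le\theta_i^2.
$$
With $\varepsilon=\log2/\log(1/\|y^0\|)>0$, it follows that
$$\theta_i\le2^{-2^i}=\|y^0\|^{\varepsilon2^i}\le\|y^i\|^\varepsilon.$$
Take $y=y^i$ with $i$ large. Then the requirement of the first stage holds, and $\|x\|=O(\|y\|^{2+\varepsilon})$. By (4.6), $\|x^+\|\ge c'\|x\|^{2-\varepsilon/(2+\varepsilon)}$, where $c'>0$ does not depend on $i$. Since $x\to0$ as $i\to\infty$, we can choose $i$ such that $\|x^+\|\ge\|x\|^{2-\psi(\|x\|)}$.

In both cases, start from the balanced point $(s\xi_0,0)$ with small $s>0$, concatenate infinitely many blocks, and apply Lemma 4.2. This completes the proof of Theorem 4.1. $\square$

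### 4.4. Several constraints

The same tools give a counterpart to Theorem 2.2(b).

**THEOREM 4.4.** *Let $h(x)=Bx+q(x)$ be as in section 4.2, with $l\ge1$. Suppose that some $\xi_*\in T$ satisfies $q(\xi_*)=0$ and $q'(\xi_*)T=\mathbf R^l$. Then for every modulus $\psi$ there exist a $C^{2,1}$ objective, with $f'(0)=0$ and $f''(0)=I$, and an SQP sequence satisfying (A) such that $e_{k+1}\ge\psi(e_k)e_k$ for infinitely many $k$.*

*Proof.* Fix a unit vector $\eta\in\mathbf R^l$. The hypothesis implies that $\pi_T((q'(\xi_*))^{\mathrm T}\eta)\ne0$. Let $c<\|\xi_*\|$ be given by Lemma 4.3. The mapping $\xi\mapsto(B\xi,q(\xi))$ vanishes at $\xi_*$ and has a surjective derivative there. By the implicit function theorem, for all $(B',b)$ near $(B,0)$ the system

$$
B'\xi=b,\qquad q(\xi)=0 \tag{4.7}
$$

has a solution within distance $c$ of $\xi_*$.

Let $(\hat x,\hat\lambda)$ be small, with $\hat x\ne0$ and $c\|\hat\lambda\|\le\|\hat x\|$. For a large constant $K_0$, let $\xi$ be such a solution of (4.7) with $B'=B+q'(\hat x)$ and $b=q(\hat x)/(K_0\|\hat x\|^2)$. Then $y=K_0\|\hat x\|^2\xi$ is nonzero, belongs to $P(\hat x)$, and satisfies $q(y)=0$. Make a free step to $(y,0)$.

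Next, let $\xi'$ be such a solution with $B'=B+q'(y)$ and $b=0$. Then $s\xi'\in P(y)$ for every $s$. Make a free step to $(x,\lambda)=(s\xi',\|y\|^2\eta)$, with $s>0$ so small that Lemma 4.3 applies and $\psi(\|x\|)\le c\|y\|^2$. The step of that lemma gives $\|x^+\|\ge\psi(\|x\|)\|x\|$ and $c\|\lambda^+\|\le\|x^+\|$. The block can thus be repeated indefinitely, and Lemma 4.2 applies. $\square$

## 5. A polynomial problem without a quadratic primal rate

The sequences above were specially selected, and except for type II so were the objectives. We now fix one polynomial problem and consider all starting points near its solution. Identify $\mathbf R^4$ with the set of triples $x=(u,v,w)\in\mathbf R\times\mathbf R\times\mathbf C$. Let $\beta=\exp(\mathrm i\alpha)$, where $\alpha/\pi$ is irrational, and consider

$$
\text{minimize }\tfrac12v^2+u|w|^2\quad\text{subject to }u+v\operatorname{Re}w=0,\quad w(1+\beta\operatorname{Re}w)=0. \tag{5.1}
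$$

The objective is cubic, and there are three real quadratic constraints. Their gradients at the solution $\bar x=0$ are linearly independent, and the multiplier is zero. The critical cone is the $v$-axis, so SOSC holds.

**THEOREM 5.1.** *For problem (5.1) there are an open neighborhood $V$ of the primal-dual solution, from which SQP converges, and a set $Z\subset V$ of measure zero, with the following properties.*

(a) *From every point of $Z$ the method terminates finitely. From every point of $V\setminus Z$,*
$$\limsup_{k\to\infty}e_{k+1}/e_k^2=\infty.$$

(b) *For every modulus $\psi$, there is a dense $G_\delta$ subset of $V$ from which $e_{k+1}>\psi(e_k)e_k>0$ for infinitely many $k$. In particular, the primal Q-order is one on a residual subset of $V$.*

(c) *From almost every point of $V$, $e_{k+1}=O(k^2e_k^2)$.*

*Proof.* The Jacobian of the Lagrange system is nonsingular at the solution. So on a small ball $V$, of radius $\rho$, the SQP mapping is continuous, maps $V$ into itself, and its iterates converge.

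Let $\lambda$ be the multiplier of the first constraint, and let $p=\operatorname{Re}w$. The other multipliers enter only the stationarity equations in $w$, which determine their new values. The remaining equations of (1.2) are

$$
\begin{aligned}
w^+(1+\beta p)&=\beta w(p-p^+),&\lambda^+&=|w|^2-2\operatorname{Re}(\overline ww^+),\\
v^+&=\lambda(p-p^+)-\lambda^+p,&u^+&=v(p-p^+)-v^+p.
\end{aligned}\tag{5.2}
$$

With $b=\beta/(1+\beta p)$, the first of them gives
$$w^+=(p-p^+)bw,\qquad p-p^+=\frac{p}{1+\operatorname{Re}(bw)}.$$
Thus, for $w^0\ne0$, we can write $w^k=r_k\exp(\mathrm i\theta_k)$, with $r_0>0$ and real $r_k$ of either sign, where

$$
r_{k+1}=r_k^2\cos\theta_k\,\big(1+r_kF(r_k,\theta_k)\big),\qquad\theta_{k+1}=\theta_k+\alpha+r_kG(r_k,\theta_k). \tag{5.3}
$$

The functions $F$ and $G$ are smooth for small $|r|$ and $2\pi$-periodic in $\theta$. We use (5.3) to define $\theta_k$ even if some $r_j$ vanishes.

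*The angles.* For small $\rho$ we have $|r_k|\le2^{-k}\rho$. Hence $\theta_k-k\alpha$ converges, and every tail of $\{\theta_k\}$ is dense modulo $\pi$. Let a prime denote the derivative with respect to $\theta_0$ at fixed $r_0$. By (5.3),
$$
|r'_{k+1}|=O(|r_k||r_k'|+r_k^2|\theta_k'|),\qquad|\theta'_{k+1}-\theta_k'|=O(|r_k'|+|r_k||\theta_k'|).
$$
Since $r_0'=0$ and $\theta_0'=1$, induction shows that, for small $\rho$ and all $k$,

$$
|r_k'|\le2^{-k}\rho,\qquad\tfrac12\le\theta_k'\le\tfrac32. \tag{5.4}
$$

Indeed, as long as (5.4) holds, $|r_{k+1}'|=O(4^{-k}\rho^2)$ and $|\theta_{k+1}'-\theta_k'|=O(2^{-k}\rho)$.

Put $c_k=|\cos\theta_k|$, and let $Z$ consist of the starting points for which $w^0=0$ or some $c_k$ is zero. By (5.4), for each $r_0>0$ only countably many values of $\theta_0$ occur in $Z$, so $Z$ has measure zero. For a starting point in $Z$, some $w^k$ vanishes. Then $x^{k+1}=0$ by (5.2), and the following iterate is the primal-dual solution.

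*The errors.* Let the starting point lie outside $Z$. For small $\rho$, the following relations hold with constants independent of $k$ and of the starting point. By (5.2) and (5.3),
$$|r_{k+1}|\asymp r_k^2c_k,\qquad \lambda^{k+1}\asymp r_k^2.$$
For $k\ge1$, the ratio $\lambda^{k+1}/\lambda^k$ is $O(\rho^2)$, and so (5.2) gives
$$
|v^{k+1}|\asymp|r_k|c_k\,r_{k-1}^2\asymp|r_{k+1}|/c_{k-1}.
$$
For $k\ge2$ this implies $|v^{k+1}/v^k|=O(r_{k-1}^2)$, and therefore
$$
|u^{k+1}|\asymp|r_k|c_k|v^k|\asymp|r_{k+1}|/c_{k-2}.
$$
Consequently,

$$
e_k\asymp|r_k|\Big(\frac1{c_{k-2}}+\frac1{c_{k-3}}\Big),\qquad k\ge3. \tag{5.5}
$$

As $\sin\alpha\ne0$ and $\sin2\alpha\ne0$, there is $\eta>0$ such that, for small $\rho$, the inequality $c_j\le\eta$ with $j\ge2$ implies $c_{j-2},c_{j-1},c_{j+1}\ge\eta$. For such $j$, (5.5) gives $e_{j+1}\asymp|r_{j+1}|$ and $e_{j+2}\asymp r_{j+1}^2/c_j$. That is,

$$
e_{j+1}\asymp r_j^2c_j,\qquad\frac{e_{j+2}}{e_{j+1}^2}\asymp\frac1{c_j},\qquad\frac{e_{j+2}}{e_{j+1}}\asymp r_j^2. \tag{5.6}
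$$

*Proof of (a).* The tails of $\{\theta_k\}$ are dense modulo $\pi$, so $\liminf c_j=0$. Now apply the second relation in (5.6).

*Proof of (b).* For $k_0\ge2$, let $U_{k_0}$ be the set of starting points such that $e_k>0$ and $e_{k+1}>\psi(e_k)e_k$ for some $k\ge k_0$. This set is open. By Baire's theorem, it suffices to show that it is dense in $V$.

Every nonempty open subset of $V$ contains an arc along which only $\theta_0$ varies, over a compact interval $J$ of length $|J|>0$, with $r_0>0$ fixed. By (5.4) we can shrink $J$ so that $c_0,\dots,c_{k_0-1}$ have no zeros in it. Again by (5.4), each $\theta_j(J)$ contains the interval of radius $|J|/4$ centered at the value of $\theta_j$ at the midpoint of $J$. These values are dense modulo $\pi$, so some $c_j$ has a zero in $J$.

Take the least such $j$. Then $j\ge k_0$, and $|r_j|$ is bounded away from zero on $J$. Let $\theta_0\in J$ tend to a zero of $c_j$, avoiding the countably many values that correspond to $Z$. By (5.6), $e_{j+1}\to0$, while $e_{j+2}/e_{j+1}$ stays bounded away from zero. Hence the arc meets $U_{k_0}$.

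*Proof of (c).* By (5.4), for fixed $r_0$ the set $\{\theta_0\in[0,2\pi]\mid c_k\le k^{-2}\}$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, $1/c_k=O(k^2)$ for almost every starting point. The assertion follows from (5.5), since $|r_{k+1}|=O(r_k^2)=O(e_k^2)$. $\square$

## 6. Concluding remarks

Under the assumptions that give SQP its primal-dual quadratic rate, the primal sequence need not converge Q-quadratically, and its Q-order can be one. For a single equality constraint and $C^{2,1}$ data, the worst case is determined by the gradient and the Hessian of the constraint, and there are four possibilities. These results concern individual steps: the primal convergence is always R-quadratic, by Lemma 2.1. They show that an estimate $e_{k+1}=O(e_k^p)$ with $p>1$ cannot be guaranteed without further assumptions or a change of the method, such as the multiplier updates in [9, 10].

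Two questions remain open. For several constraints there is a gap between Theorems 2.2 and 4.4, and we do not know the best exponent in Theorem 2.2(b). For a single constraint of type III or IV, we do not know the worst-case rate when the objective is required to be analytic.
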